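# The Sample Complexity of Private PCA on Vertically Partitioned Data under Arbitrary Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider differentially private rank-$k$ principal component analysis (PCA) when the $n$ attributes of each record are split evenly among $N$ clients. With an honest majority, secure computation is known to recover the accuracy of a trusted curator. We determine what is possible when any coalition may form and privacy must hold unconditionally. Up to logarithmic factors, the number of records necessary and sufficient for a small constant error per record is
$$\frac{k\sqrt n}{\epsilon}+\frac{k^{3/2}\sqrt{\min\{n,kN\}}}{\epsilon^2}.$$
The first term is the curator's cost. Hence vertical PCA matches the centralized setting exactly when each client holds at least about $k^2/\epsilon^2$ attributes. Our protocol uses only public messages and needs no eigengap or distributional assumption. Our lower bound covers all protocols, with secure channels and any number of rounds.

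## 1 Introduction

In vertical federated learning (VFL), several clients hold different attributes of the same individuals, and an untrusted server learns from the joint data. Differential privacy (DP) limits what the participants learn about each individual. It is hard to enforce in VFL because even a covariance entry involves the data of two clients.

The SPCA paper (Anonymous) asks whether private VFL can be as accurate as the centralized setting when clients, too, are adversarial. For PCA, it answers yes by evaluating a noisy covariance matrix inside the BGW protocol (Ben-Or et al., 1988). BGW needs an honest majority, which is unavailable with two clients and may be doubtful with more. Cryptographic assumptions can replace it, but they give only computational privacy. In this paper, we answer the question for ordinary DP with no limit on collusion.

**Related works.** Dwork et al. (2014) give optimal bounds for centralized PCA. McGregor et al. (2010) separate two-party DP from centralized DP for inner products, using the independence of the parties given the transcript. We use this property too. Cohen-Addad et al. (2023) give private VFL protocols for several tasks, including low-rank approximation.

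The closest tight bounds concern two parties and restricted interaction. Chakraborty et al. (2025) study a scalar correlation, and Zare Moayedi et al. (2026) study non-interactive covariance estimation. Auddy et al. (2026) study regression with protocols that use each block of records for one two-message exchange. They answer a noisy projection with a noisy gradient, as we do, and their rates contain a product of two privacy budgets. The latter two works need at least linearly many records in the dimension, and none of the three treats many clients with secure channels.

We build on Oja's algorithm (Oja, 1982). Its modern analyses include Jain et al. (2016), Allen-Zhu & Li (2017) and, with applications to centralized DP, Gu et al. (2026). Our lower bound follows the fingerprinting method (Bun et al., 2014; Dwork et al., 2014; Cai et al., 2023).

**Our contribution.** We find the sample complexity as a joint function of $n,k,N,\epsilon$, up to logarithms. It has three regimes.

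| Attributes per client | Records needed | Ratio to the centralized setting |
|---|---|---|
| $n/N\ge k^2/\epsilon^2$ | $k\sqrt n/\epsilon$ | $1$ |
| $k\le n/N\le k^2/\epsilon^2$ | $k^2\sqrt N/\epsilon^2$ | $(k/\epsilon)\sqrt{N/n}$ |
| $n/N\le k$ | $k^{3/2}\sqrt n/\epsilon^2$ | $\sqrt k/\epsilon$ |

In particular, the curator's $\sqrt n$ dependence survives even with one attribute per client. Moreover, secure channels, and tools built from them such as secure aggregation, save at most a polylogarithmic factor.

## 2 Preliminaries

### 2.1 Principal Component Analysis (PCA)

A dataset is a matrix $D\in\mathbb R^{m\times n}$ with rows of norm at most $1$. Let $C=D^TD$, and let $\mathrm{opt}(D)$ be the sum of its $k$ largest eigenvalues. The error of a rank-$k$ orthogonal projector $P$ is
$$err=\mathrm{opt}(D)-\|DP\|_F^2 .$$
We write $\|\cdot\|$ for the Euclidean and operator norms, and $M^*$ for the conjugate transpose. A standard complex Gaussian has independent $\mathcal N(0,1/2)$ real and imaginary parts.

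### 2.2 Differential Privacy (DP)

Two laws $\mu,\nu$ are *$(\epsilon,\delta)$-close* if $\mu(O)\le e^\epsilon\nu(O)+\delta$ and $\nu(O)\le e^\epsilon\mu(O)+\delta$ for all events $O$. Closeness is preserved by post-processing and by mixing.

**Lemma 1** (Gaussian composition; Bun & Steinke, 2016). *Consider an adaptive sequence of real vectors, each released with standard Gaussian noise. Suppose that for two given inputs, and every history, the $j$-th vectors differ by at most $\mu_j$ in norm. Let $\mu^2=\sum_j\mu_j^2$. Then the two transcripts are $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\,\delta)$-close.*

### 2.3 Multiparty Protocols

The clients and the server are computationally unbounded. They have public coins, independent private coins and pairwise secure channels, and they interact for finitely many rounds. There is no trusted setup. A party's *view* consists of its input, coins and received messages.

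Given a partition of the clients into groups, the *cross transcript* $\pi$ consists of the server's view and all messages between different groups. The following standard fact holds because each message is computed from earlier messages and the inputs and coins of a single group.

**Lemma 2.** *If the groups' inputs are independent, then they are conditionally independent given $\pi$.*

## 3 Problem Definition and Challenges

### 3.1 Principal Component Analysis in Vertical Federated Learning

Client $q\in[N]$ holds a block $D_q$ of $n_q$ columns, whose $i$-th row is $x_{iq}$. The partition is *balanced* if every $n_q\ge\lfloor n/N\rfloor$. The server outputs a rank-$k$ projector. A protocol is *$\alpha$-accurate* if, on every dataset, $err\le\alpha m$ with probability at least $2/3$.

### 3.2 Privacy Requirements

**Definition 1** (DP under arbitrary collusion). *A protocol is $(\epsilon,\delta)$-private if the following holds for every set $S$ of clients. Whenever $D,D'$ differ in one row, and only in columns held by $S$, the joint views of the server and the clients outside $S$ are $(\epsilon,\delta)$-close.*

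We treat $m$ as public. The choices $|S|=N$ and $|S|=N-1$ correspond to the server-observed and client-observed DP of SPCA. The complement of any group sees the entire cross transcript, so that transcript is private with respect to each group.

Let $m^*$ be the least integer such that a private, $\alpha$-accurate protocol exists for every $m\ge m^*$. A tilde hides powers of $\log(n/(\alpha\epsilon\delta))$.

**Theorem 1.** *There are absolute constants $\alpha_0,c_0>0$ such that the following holds for each fixed $\alpha\le\alpha_0$. If $n\ge c_0k$, $2\le N\le n$, $\epsilon\le1$, $0<\delta\le(\epsilon/n)^{c_0}$, and the partition is balanced, then*
$$m^*=\tilde\Theta\left(\frac{k\sqrt n}{\epsilon}+\frac{k^{3/2}\sqrt{\min\{n,kN\}}}{\epsilon^2}\right).$$

### 3.3 Baseline Solutions and Challenges

**Baselines.** A curator who perturbs $C$ needs $\tilde O(k\sqrt n/\epsilon)$ records. If the clients instead publish noisy columns, the standard perturbation bound requires about $k^2n/\epsilon^4$ records.

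**Challenges.** Interaction lets the clients multiply $C$ by a thin matrix. Each multiplication adds noise twice, and the scale of the second noise is proportional to that of the first. Composing many multiplications is therefore costly, yet iterative methods need many when eigenvalues are close.

For the lower bound, the usual reduction merges the clients into two parties. This cannot reveal the dependence on $N$. Nor can we assume that the full transcript is private, since it may contain secret shares.

## 4 Our Solution and Analysis

**Idea.** Each client first compresses her block. The rows are reweighted so that the compression errors do not accumulate over clients. The clients then run Oja's iteration, using one noisy record per step and releasing the updates by tree aggregation (Dwork et al., 2010; Chan et al., 2011). The noise is shaped by an enclosing ellipsoid, as in Nikolov et al. (2013).

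**Complex noise.** The resulting noise is adaptive and correlated over time. We make it complex and circularly symmetric. Since $\log|\det|$ is subharmonic along complex lines, such noise cannot reduce the expected log-determinant of the iterate's component in the optimal subspace. Subharmonicity is used in a similar way for Lyapunov exponents by Herman (1983).

**The algorithm.** Let $L=\lceil c_1\log(2mn/(\epsilon\delta))\rceil$ for a large constant $c_1$, and let $\sigma=L^3/\epsilon$. Let $t^-$ be $t$ minus the largest power of two dividing $t$.

For row vectors $z_s\in\mathbb C^k$, an *envelope* is a matrix $H=k\sum_s\rho_sz_s^*z_s$, with $\rho$ a probability vector, such that $z_s^*z_s\preceq H$ for all $s$. To obtain one, maximize over $\rho$ the determinant of $H$ on the span of the vectors. The first-order conditions give the required inequalities (Kiefer & Wolfowitz, 1960).

**Algorithm 1.** All messages are public. Each client generates the coordinates of a message, and of its noise, that correspond to her own attributes.

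1. *Compression.* Let $\lambda=\alpha m/(6k)$ and $\omega_{iq}=\|x_{iq}\|^2+n_q/n$. Client $q$ publishes
$$M_q+\sigma\sqrt{n/n_q}\,(G_q+G_q^T)/2,\qquad M_q=\sum_i x_{iq}^Tx_{iq}/\omega_{iq},$$
where $G_q$ is real standard Gaussian. She keeps the eigenvectors of this release with eigenvalue above $\lambda$. If fewer than $k$ are kept in total, further ones are added to reach $k$. From now on, $D\in\mathbb R^{m\times p}$ denotes the data in the kept coordinates.

2. *Iteration.* Let $1/\eta=\Delta=L^3(\sigma\sqrt m+\sigma^2\sqrt{kp})$. Draw public independent uniform indices $i_1,\dots,i_m$, and stop with an arbitrary output if any index occurs more than $L$ times. Let $W_0$ be a uniformly random real $p\times k$ matrix with orthonormal columns. All noise below is standard complex Gaussian. For $t=1,\dots,m$, with $x_t=D[i_t,:]$:
   - Publish $x_t+\sigma g_t$, and set $z_t=(x_t+\sigma g_t)W_{t-1}$.
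   - Let $H_t$ be an envelope of $\{z_s:t^-<s\le t\}$. Publish
   $$W_t=W_{t^-}+\eta\sum_{t^-<s\le t}x_s^Tz_s+\Gamma_t,\qquad\Gamma_t=\eta\sigma G_tH_t^{1/2}.$$

3. *Extraction.* Draw $t$ uniformly from $\{0,\dots,m-1\}$. Let $\hat W$ have $k$ orthonormal columns whose span contains the columns of $W_t$. Publish $D+\sigma G$, and set $Z=(D+\sigma G)\hat W$. Publish $Y=D^TZ+\sigma\max_i\|Z[i,:]\|\,G'$. Let $\hat P$ be a complex rank-$k$ projector whose range contains the columns of $Y+\Delta\hat W$. Sample a real rank-$k$ projector with mean $\operatorname{Re}\hat P$, and output it in the original coordinates.

The last sampling is possible because $\operatorname{Re}\hat P$ is symmetric, with trace $k$ and spectrum in $[0,1]$.

**Overheads.** The protocol takes $O(m)$ rounds and publishes $O(\sum_qn_q^2+mpk)$ numbers. We work with exact arithmetic and do not optimize logarithms.

### 4.1 Analysis

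Let $\epsilon\le1$ and $\delta<1/2$. The following lemmas hold for every partition and are proved in Appendix A.1.

**Lemma 3.** *Algorithm 1 is $(\epsilon,\delta)$-private.*

**Lemma 4.** *If $\lambda\ge2L\sigma\sqrt n$, then with probability at least $0.99$, compression gives $p\le\min\{n,12kN/\alpha\}$ and lowers $\mathrm{opt}$ by at most $\alpha m/2$.*

**Lemma 5.** *On every $m\times p$ dataset, with probability at least $0.9$, Steps 2 and 3 have $err=O(kL\Delta)$.*

Adding the two errors gives the upper bound.

**Theorem 2.** *For every partition and every $\alpha\in(0,1)$, Algorithm 1 is private, and it is $\alpha$-accurate once $m$ exceeds*
$$\tilde O\left(\frac{k\sqrt n}{\alpha\epsilon}+\frac{k^2}{\alpha^2\epsilon^2}+\frac{k^{3/2}\sqrt{\min\{n,kN/\alpha\}}}{\alpha\epsilon^2}\right).$$

## 5 Lower Bound

**Idea.** Fingerprinting shows that an accurate output must correlate with a score of each record. We choose a distribution under which no client's marginal says anything about the subspace. The score then reduces to a quadratic form across clients. The key lemma bounds its correlation with the output by about $\epsilon^2$ times an *operator* norm. The usual centralized bound has $\epsilon$ and a Frobenius norm.

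**Lemma 6.** *Consider an $(\epsilon,\delta)$-private protocol with $\epsilon\le1$ and $\delta\le(\epsilon/n)^{c_2}$, where $c_2$ is a large constant. Let $b\le r\le n$ and $Nb\le n$. Fix all rows but one. In that row, let client $q$'s part be a function, of norm at most $N^{-1/2}$, of $g_q\sim\mathcal N(0,I_b)$, with the $g_q$ independent. Fix matrices $\Theta_q\in\mathbb R^{b\times r}$ with orthonormal rows. Let $\Phi\in\mathbb R^{Nb\times r}$, with blocks $\Phi_q$, be a function of the output satisfying $\|\Phi\|\le1$. Then*
$$\Big|\sum_{q\ne q'}\mathbb E\,g_q^T\Phi_q\Theta_{q'}^Tg_{q'}\Big|=O\big(\epsilon^2\log^2(n/\epsilon)\big).$$

We write this sum as the derivative of a polynomial. Random partitions into two groups show that the polynomial is small. Random partitions into logarithmically many groups show that it is almost of logarithmic degree. Markov's polynomial inequality then bounds the derivative.

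**Theorem 3.** *There are absolute constants $\alpha_0,c_3>0$ such that the following holds. Let $\epsilon,\delta$ be as in Lemma 6, $n\ge8k$, $2\le N\le n$, $\alpha\le\alpha_0$ and $m\ge c_3k/\alpha$. If a private, $\alpha$-accurate protocol exists for a balanced partition, then*
$$m=\Omega\left(\frac{k\sqrt n}{\alpha\epsilon}+\frac{k^{3/2}\sqrt{\min\{n,kN\}}}{\alpha\epsilon^2\log^2(n/\epsilon)}\right).$$
*The first term is also necessary for a trusted curator.*

Both statements are proved in Appendix A.2. The first term is the bound of Dwork et al. (2014), which we rederive in the form needed here.

*Proof of Theorem 1.* For fixed $\alpha$, the middle term of Theorem 2 is dominated by the last. For the lower bound, apply Theorem 3 with $m=\max\{m^*,\lceil c_3k/\alpha\rceil\}$. If $c_0$ is large, its conclusion forces $m>\lceil c_3k/\alpha\rceil$, so $m=m^*$. $\square$

## 6 Conclusion

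Under arbitrary collusion, the price of vertical partitioning for PCA is governed by the number of attributes per client. Up to logarithms, it disappears above $k^2/\epsilon^2$ attributes and never exceeds a factor $\sqrt k/\epsilon$. Our bounds match for fixed $\alpha$, and we do not determine the full dependence on $\alpha$ as it tends to zero. The optimal number of rounds also remains open, as does the case of coalitions limited to a fixed fraction above one half.

## A Appendix

### A.1 Detailed Analysis for Algorithm 1

*Proof of Lemma 3.* Fix the public coins and the coalition's inputs and coins. The remaining messages are adaptive Gaussian releases. Let the changed row be $x$ in one dataset and $x'$ in the other. We bound the contributions to $\mu^2$ in Lemma 1.

In Step 1, the row contributes to $M_q$ a matrix of Frobenius norm
$$\frac{\|x_q\|^2}{\|x_q\|^2+n_q/n}\le\tfrac12\|x_q\|\sqrt{n/n_q}.$$
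So this step costs at most $\sum_q(\|x_q\|+\|x'_q\|)^2/(4\sigma^2)\le1/\sigma^2$.

In Step 2, the row is used at most $L$ times, so its noisy copies cost $O(L/\sigma^2)$. The envelope property gives $z_s=u_sH_t^{1/2}$ with $\|u_s\|\le1$. Hence $W_t$ is a post-processing of $\sum_sx_s^Tu_s+\sigma G_t$. Intervals $(t^-,t]$ of equal length are disjoint, and there are at most $L$ lengths. These releases therefore cost $O(L^3/\sigma^2)$.

Step 3 costs $O(1/\sigma^2)$. In total $\mu^2=O(\epsilon^2/L^3)$, which suffices. $\square$

*Proof of Lemma 4.* With probability at least $0.99$, all noise matrices have norm at most $L\sigma\sqrt n\le\lambda/2$. Since $\operatorname{tr}M_q\le m$, each client then keeps at most $2m/\lambda$ directions before padding. This bounds $p$.

Let $R_q$ be the discarded part of $D_q$, and let $\Omega_q=\operatorname{diag}_i(\omega_{iq})$. The matrix $R_q^T\Omega_q^{-1}R_q$ is the compression of $M_q$ to the discarded directions, so its norm is at most $3\lambda/2$. Equivalently, $R_qR_q^T\preceq\frac32\lambda\Omega_q$. Since $\sum_q\Omega_q\preceq2I$, compression subtracts from $DD^T$ a matrix $\sum_qR_qR_q^T\preceq3\lambda I$. Thus $\mathrm{opt}$ falls by at most $3k\lambda=\alpha m/2$. $\square$

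*Proof of Lemma 5.* The early stop has probability at most $m/L!\le0.01$, so we analyze the process without it. Define
$$V_t=W_0+\eta\sum_{s\le t}x_s^Tz_s,\qquad \Xi_t=W_t-V_t .$$
Then $\Xi_t$ is a sum of at most $L$ matrices $\Gamma_s$ with $s\le t$. At step $t$, write
$$a=x_tV_{t-1},\qquad w=x_tW_{t-1},\qquad\zeta=\sigma g_tW_{t-1},\qquad z_t=w+\zeta .$$
We add subscripts to $a,w,\zeta$ when needed. Set $A_0=I$ and
$$A_t=A_{t-1}+\eta a^*a+(\eta+2\eta^2)w^*w+\eta(a^*\zeta+\zeta^*a)+2\eta^2\zeta^*\zeta.\tag{1}$$

The increment of $V_t^*V_t$ is $\eta(a^*z_t+z_t^*a)+\eta^2\|x_t\|^2z_t^*z_t$. It is dominated by the increment in (1), because $a^*w+w^*a\preceq a^*a+w^*w$ and $z_t^*z_t\preceq2w^*w+2\zeta^*\zeta$. Also, the sum of the last two terms of (1) is $\succeq-a^*a/2$. Hence
$$A_t\succeq V_t^*V_t,\qquad A_t\succeq A_{t-1}/2.\tag{2}$$
Write $|M|_t=\|MA_t^{-1/2}\|_F$ and $Q_t=V_tA_t^{-1}V_t^*$. Then $|a|_{t-1}\le1$ and $|V_t|_t\le\sqrt k$. Moreover $0\preceq Q_t\preceq I$ has rank at most $k$, so $\operatorname{tr}(CQ_t)\le\mathrm{opt}$.

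**Part 1: the noise stays small.** Let $\mathcal X$ consist of the rows of $D$ and the standard basis row vectors. A centered Gaussian vector $X$ satisfies $\|X\|^2\le L\,\mathbb E\|X\|^2$ except with probability $2e^{-L/4}$. So, except with probability $\mathrm{poly}(m,n)e^{-L/4}$, for all $t$ and all $x\in\mathcal X$,
$$|\zeta_t|_{t-1}^2\le L\sigma^2|W_{t-1}|_{t-1}^2,\qquad|x\Gamma_t|_t^2\le L\eta^2\sigma^2\operatorname{tr}(A_t^{-1}H_t).\tag{3}$$
Let $\tau$ be the first time at which $|W_t|_t>2\sqrt k$.

We claim that any row vector $y$ determined by time $s$ satisfies, on (3) and except with probability $e^{-L}$,
$$|y|_t^2\le e\,|y|_s^2\qquad\text{for all }s\le t\le\min\{\tau,m\}.\tag{4}$$
To prove this, consider one step. Change coordinates so that $A_{t-1}=I$, scale $y$ to unit norm, and put $c=ya^*$. Let $M$ be the vertical stack of $I+\eta a^*\zeta$, $\sqrt\eta\,a$ and $\eta\zeta$. By (1), $A_t\succeq M^*M$. The row vector
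$$u=\big(y-\eta c(a+\zeta),\ \ \sqrt\eta\,c,\ \ \eta c(a+\zeta)a^*\big)$$
satisfies $uM=y$. Therefore
$$|y|_t^2\le\|u\|^2\le1-\eta|c|^2-2\eta\operatorname{Re}(c\,\zeta y^*)+2\eta^2|c|^2(1+\|\zeta\|)^2 .$$
For $t\le\tau$, (3) and $\eta\le1/(L^3\sigma^2k)$ give $4\eta(1+\|\zeta\|)^2\le1$. So $\log|y|_t^2$ increases by at most
$$\iota_t=-\eta|c|^2/2-2\eta\operatorname{Re}(c\,\zeta y^*).$$
Given the past and $x_t$, the variable $\zeta y^*$ is a centered complex Gaussian of variance at most $4\sigma^2k$. Thus the conditional mean of $e^{L\iota_t}$ is at most
$$\exp\big(-L\eta|c|^2/2+4L^2\eta^2\sigma^2k|c|^2\big)\le1.$$
The maximal inequality for nonnegative supermartingales proves (4).

Let $\mathcal G$ be the event that (3) holds and that (4) holds for all the vectors $z_s$ and $x\Gamma_s$ with $x\in\mathcal X$. Then $\Pr[\mathcal G^c]\le\mathrm{poly}(m,n)e^{-L/4}$.

On $\mathcal G$, let $s\le t\le\min\{\tau,m\}$. We have $|z_s|_{s-1}\le4\sigma\sqrt{Lk}$. By (2), (4) and the form of an envelope, $\operatorname{tr}(A_s^{-1}H_s)\le32eL\sigma^2k^2$. Now (3) and (4) give $|x\Gamma_s|_t\le16L\eta\sigma^2k$. Hence, for all $x\in\mathcal X$,
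$$|x\Xi_t|_t\le\beta:=16L^2\eta\sigma^2k\le1,\qquad|\Xi_t|_t\le\beta\sqrt p\le\sqrt k.\tag{5}$$
It follows that $|W_t|_t\le2\sqrt k$. So $\tau$ is never reached on $\mathcal G$, and (5) holds for all $t\le m$.

**Part 2: volume growth requires captured variance.** Let
$$R=\mathrm{opt}-\frac1m\sum_{t<m}\operatorname{tr}(CQ_t)\ge0.$$
By concavity, the increment of $\log\det A_t$ is at most $\operatorname{tr}(A_{t-1}^{-1}(A_t-A_{t-1}))$. On $\mathcal G$ we have $|w|_{t-1}\le|a|_{t-1}+\beta$, so the increment is at most
$$2\eta|a|_{t-1}^2+2\eta\operatorname{Re}(aA_{t-1}^{-1}\zeta^*)+O(L^2\eta^2\sigma^2k).$$
The variable $|a|_{t-1}^2\in[0,1]$ has conditional mean $\operatorname{tr}(CQ_{t-1})/m$. Up to time $\tau$, the second term is centered, with conditional variance $O(\eta^2\sigma^2k)$. Since $\eta^2\sigma^2m\le L^{-6}$, summing gives
$$\log\det A_m\le2\eta(\mathrm{opt}-R)+O(k)+Z_0\quad\text{on }\mathcal G,\tag{6}$$
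where $Z_0$ is the final value of a stopped martingale and $\mathbb E|Z_0|=O(\sqrt k)$.

We also need a crude bound off $\mathcal G$. Let $\gamma$ be $2$ plus the largest modulus of any Gaussian entry drawn. Each step multiplies $\max_{s\le t}(\|V_s\|_F+\|W_s\|_F)$ by at most $(mn\sigma\gamma)^{O(1)}$. Thus $\log\det A_m\le O(km\log(mn\sigma\gamma))$ always. For large $c_1$, Cauchy–Schwarz gives
$$\mathbb E\big[1_{\mathcal G^c}(\log\det A_m)_+\big]\le1.\tag{7}$$

**Part 3: the volume does grow.** Let $U$ contain $k$ orthonormal top eigenvectors of $C$. Put $B_t=(I+\eta x_t^Tx_t)\cdots(I+\eta x_1^Tx_1)$ and $X_t=B_tU$. The rank-one determinant formula and $U^TC=(U^TCU)U^T$ give
$$\mathbb E[\det(U^TX_t)\mid X_{t-1}]=\Big(1+\frac{\eta\,\mathrm{opt}}m\Big)\det(U^TX_{t-1}),$$
$$\mathbb E[\det(X_t^TX_t)\mid X_{t-1}]\le\Big(1+\frac{(2\eta+\eta^2)\,\mathrm{opt}}m\Big)\det(X_{t-1}^TX_{t-1}).$$
Since $\det(U^TX_m)^2\le\det(X_m^TX_m)$ and $\mathrm{opt}\le m$, the variance of $\det(U^TX_m)$ is at most $e^{\eta^2m}-1$ times its squared mean. By Chebyshev's inequality, $\det(U^TB_mU)\ge e^{\eta\,\mathrm{opt}-1}$ with probability at least $0.995$.

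Write $U^TB_m=SO$, where $S$ is $k\times k$ and $O$ has orthonormal rows. Then $|\det S|\ge|\det(U^TB_mU)|$. By the standard bounds on extreme singular values of Gaussian matrices, the least singular value of $OW_0$ is $\Omega(1/p)$ with probability at least $0.995$. So there is an event $\mathcal E$ of probability at least $0.99$, determined by the indices and $W_0$, on which
$$\log|\det(U^TB_mW_0)|\ge\eta\,\mathrm{opt}-O(kL).\tag{8}$$

Now condition on the indices and $W_0$. Unrolling
$$V_t=(I+\eta x_t^Tx_t)V_{t-1}+\eta x_t^T(x_t\Xi_{t-1}+\zeta_t)$$
gives
$$V_m=B_mW_0+\sum_t(K_t\zeta_t+K_t'\Gamma_t)$$
for fixed matrices $K_t,K'_t$. Reveal the noises in the order $\zeta_1,\Gamma_1,\zeta_2,\dots$. The conditional law of each is invariant under multiplication by $e^{i\theta}$. For square matrices $M,M'$, Jensen's formula for the polynomial $u\mapsto\det(M+uM')$ gives
$$\frac1{2\pi}\int_0^{2\pi}\log|\det(M+e^{i\theta}M')|\,d\theta\ge\log|\det M|.$$
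Apply this to the successive partial sums. Positive parts are integrable by the same crude estimate as in Part 2. Using (2), we obtain, conditionally,
$$\mathbb E\log\det A_m\ge2\,\mathbb E\log|\det(U^TV_m)|\ge2\log|\det(U^TB_mW_0)|.$$
Integrating over $\mathcal E$ and comparing with (6), (7) and (8) yields
$$\mathbb E[1_{\mathcal E\cap\mathcal G}\,R]=O(kL\Delta).\tag{9}$$

**Part 4: extraction.** Let $F=(C+\Delta I)^{1/2}$. If $\|J\|\le1$ and the range of a projector $P$ contains the columns of $FJ+E$, then
$$\operatorname{tr}(PF^2)\ge\|PFJ\|_F^2=\|FJ\|_F^2-\|(I-P)E\|_F^2\ge\|FJ\|_F^2-\|E\|_F^2.\tag{10}$$

First take $J=V_tA_t^{-1/2}$ and $E=F\Xi_tA_t^{-1/2}$, and let $P_1$ project onto the span of $F\hat W$. On $\mathcal G$, (5) gives $\|E\|_F^2\le m\beta^2+k\Delta\le2k\Delta$. Hence $\operatorname{tr}(P_1F^2)\ge\operatorname{tr}(CQ_t)-2k\Delta$.

Next, $Y+\Delta\hat W=F^2\hat W+E_1$, where the fresh noise satisfies
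$$\mathbb E\|E_1\|_F^2=O(\sigma^2km+L\sigma^4k^2p)=O(k\Delta^2).$$
Put $T=(\hat W^*F^2\hat W)^{-1/2}$, so that $\|T\|^2\le1/\Delta$. Apply (10) with $E=E_1T$ and $J=F\hat WT$, whose columns are an orthonormal basis of the range of $P_1$. On $\mathcal G$, this gives
$$\operatorname{tr}(\hat PC)=\operatorname{tr}(\hat PF^2)-k\Delta\ge\operatorname{tr}(CQ_t)-3k\Delta-\|E_1\|_F^2/\Delta .$$
Since $C$ is real and symmetric, the final sampling preserves $\operatorname{tr}(\hat PC)$ in expectation. By (9), $\mathbb E[1_{\mathcal E\cap\mathcal G}\,err]=O(kL\Delta)$. As $err\ge0$, Markov's inequality completes the proof. $\square$

### A.2 Detailed Analysis for the Lower Bound

Vectors are columns in this section. We begin with a standard fingerprinting estimate and a consequence of it.

**Lemma 7.** *Let $\epsilon\le1$.*

*(i) If real random variables $X,X'$ have $(\epsilon,\delta)$-close laws, then*
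$$\mathbb EX-\mathbb EX'\le2\epsilon\,\mathbb E|X'|+2\sqrt\delta\,(\|X\|_{L^2}+\|X'\|_{L^2}).$$

*(ii) Let $\gamma$ be a standard Gaussian vector of dimension at most $n$. If the laws of $\pi$ given any two values of $\gamma$ are $(\epsilon,\delta)$-close, then*
$$\mathbb E\|\mathbb E[\gamma\mid\pi]\|^2\le4\epsilon^2+12n\sqrt\delta.$$

*Proof.* For (i), integrate
$$\Pr[X>u]\le e^\epsilon\Pr[X'>u]+\min\{\delta,\mathbb EX^2/u^2\}$$
over $u>0$. Do the same with $-X'$ and $-X$ in place of $X$ and $X'$, and use $e^\epsilon-1\le2\epsilon$.

For (ii), let $h=\mathbb E[\gamma\mid\pi]$ and $s^2=\mathbb E\|h\|^2$. Take $X=\langle h,\gamma\rangle$ and $X'=\langle h,\gamma'\rangle$, where $\gamma'$ is an independent copy of $\gamma$. Their laws are close, and
$$\mathbb EX=s^2,\qquad\mathbb EX'=0,\qquad\mathbb EX'^2=s^2\le n,\qquad\mathbb EX^2\le3n^2.$$
So (i) gives $s^2\le2\epsilon s+6n\sqrt\delta$, which implies the claim. $\square$

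*Proof of Lemma 6.* Let $\xi\sim\mathcal N(0,I_r)$ be independent of everything else. Let $1+f_q^\xi$ be the density of the *tilted* law $\mathcal N(\frac12\Theta_q\xi,\frac34I_b)$ relative to $\mathcal N(0,I_b)$. Averaged over $\xi$, the tilted law is $\mathcal N(0,I_b)$. Gaussian conditioning therefore gives $\mathbb E_\xi[\xi f_q^\xi(g_q)]=\frac12\Theta_q^Tg_q$. Define
$$\varphi(t)=\mathbb E\sum_qg_q^T\Phi_q\xi\prod_{q'\ne q}\big(1+tf_{q'}^\xi(g_{q'})\big).$$
This polynomial has degree less than $N$, and the sum in the lemma equals $2\varphi'(0)$.

**Part 1: $\varphi$ is small.** Put each client in a set $T$ independently with probability $t$. Then
$$(1-t)\varphi(t)=\mathbb E_T\,\mathbb E^T\sum_{q\notin T}g_q^T\Phi_q\xi,$$
where under $\mathbb E^T$ the clients in $T$ draw $g_q$ from the tilted law.

Fix $T$, and let $\pi$ be the cross transcript of $(T,T^c)$. It determines $\Phi$. Regard $\xi$ as part of the input of $T$. By Lemma 2, the inner expectation equals
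$$\mathbb E^T\big\langle\,\mathbb E^T[g_{T^c}\mid\pi],\ \Phi_{T^c}\,\mathbb E^T[\xi\mid\pi]\,\big\rangle .$$
By Definition 1, Lemma 7(ii) applies to both $g_{T^c}$ and $\xi$. Cauchy–Schwarz and $\|\Phi\|\le1$ give
$$\max_{0\le t\le1/2}|\varphi(t)|\le8\epsilon^2+24n\sqrt\delta.\tag{11}$$

**Part 2: high-order differences are tiny.** Let $d\ge1$, and let $t,h\ge0$ satisfy $t+dh\le1/2$. Consider the $q$-th summand of $\varphi$, and fix $\xi$ and $g_q$. Assign each other client independently to $T_0$ with probability $t$, to each of $T_1,\dots,T_d$ with probability $h$, and otherwise to none of these sets. Let $\pi$ be the cross transcript for the groups $T_1,\dots,T_d$ and one further group containing all remaining clients.

For $I\subseteq[d]$, let $\mu_I$ be the law of $\pi$ when the tilted clients are those in $T_0\cup\bigcup_{j\in I}T_j$. Integrating $g_q^T\Phi_q\xi$ against $\mu_I$, and averaging over the assignment, $\xi$ and $g_q$, gives the $q$-th summand of $\varphi(t+|I|h)$.

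By Lemma 2, $d\mu_I/d\mu_\emptyset=\prod_{j\in I}R_j$, where $R_j$ is the conditional mean given $\pi$ of the likelihood ratio of the inputs of $T_j$. With $\theta_j=(R_j-1)/(R_j+1)\in[-1,1]$, we get
$$\sum_I(-1)^{d-|I|}\mu_I=\Big(\prod_j\theta_j\Big)\sum_I\mu_I.\tag{12}$$
Put $\theta=\tanh(\epsilon/2)$. Then $\prod_j|\theta_j|\le\theta^d+\sum_j(|\theta_j|-\theta)_+$. For $j\notin I$, the laws $\mu=\mu_I$ and $\mu'=\mu_{I\cup\{j\}}$ are $(\epsilon,\delta)$-close. Since $(1+\theta)/(1-\theta)=e^\epsilon$,
$$\int(|\theta_j|-\theta)_+\,d(\mu+\mu')=(1-\theta)\int\big[(d\mu-e^\epsilon d\mu')_++(d\mu'-e^\epsilon d\mu)_+\big]\le2\delta .$$
As $2\theta<0.93$, the signed measure (12) has total variation norm at most $\kappa=0.93^d+d2^d\delta$. Using $|g_q^T\Phi_q\xi|\le\|g_q\|\|\xi\|$ and summing over $q$,
$$\Big|\sum_{j=0}^d(-1)^{d-j}\binom dj\varphi(t+jh)\Big|\le\kappa n^2.\tag{13}$$

**Part 3: the derivative.** We use two classical results.

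- Whitney's theorem with the constant of Sendov (1987): if all $d$-th differences of a continuous function on an interval are at most $\omega$ in absolute value, then the function is uniformly within $6\omega$ of a polynomial of degree less than $d$.
- Markov's polynomial inequality: on $[0,1/2]$, a polynomial $\psi$ of degree at most $\ell$ satisfies $\max|\psi'|\le4\ell^2\max|\psi|$.

Take $\psi$ from the first result, using (13). Apply the second to $\psi$ and to $\varphi-\psi$. With (11),
$$|\varphi'(0)|\le4d^2\big(8\epsilon^2+24n\sqrt\delta+6\kappa n^2\big)+24(N+d)^2\kappa n^2 .$$
Choose $d$ to be a large constant multiple of $\log(n/\epsilon)$, and then choose $c_2$ large. The right side is $O(d^2\epsilon^2)$. $\square$

*Proof of Theorem 3.* Setting all but $\lceil\alpha m/\alpha_0\rceil$ rows to zero reduces the claim to the case $\alpha=\alpha_0$ and $m\ge c_3k$.

**The instance.** Let $r=k+1$, $b=\min\{\lfloor n/N\rfloor,r\}$ and $n_0=Nb$. Then $n_0\ge2r$ and $n_0\ge\frac12\min\{n,kN\}$. Draw independent uniformly random $\Theta_q\in\mathbb R^{b\times r}$ with orthonormal rows, and stack them into $\Theta$. Let
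$$y_i=\Theta z_i+g_i,\qquad z_i\sim\mathcal N(0,I_r),\quad g_i\sim\mathcal N(0,I_{n_0}),$$
with all $z_i,g_i$ independent. Client $q$'s part of row $i$ is $y_{iq}$, clipped to norm $R\sqrt b$, divided by $R\sqrt{n_0}$, and padded with zeros. Here $R$ is a large constant. Each part has norm at most $N^{-1/2}$.

We will use
$$\mathbb E\|\Theta\|=O(\sqrt{n_0/r}).\tag{14}$$
To see this, realize $\Theta_q$ as the polar factor of a standard Gaussian matrix $G_q$. By symmetry, $\mathbb E[G_q\mid\Theta_q]=c\,\Theta_q$, where $c$ is the expected average singular value of $G_q$. We have $c\ge(\mathbb E\|G_q\|_F)^2/(b\,\mathbb E\|G_q\|)=\Omega(\sqrt r)$. Jensen's inequality for the stacked matrix gives $c\,\mathbb E\|\Theta\|\le\sqrt{n_0}+\sqrt r$.

**Part 1: accuracy forces correlation across clients.** Given $\Theta$, the covariance of $y_i$ is $\Sigma=2I+K$, where $K=\Theta\Theta^T-I$ has zero diagonal blocks. The matrix $\Theta\Theta^T$ has trace $n_0$ and rank at most $r$. So the top $k$ eigenvalues of $K$ sum to at least
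$$\kappa_0=k(n_0/r-1)\ge\max\{k,n_0/4\}.$$

Let $Y$ and $\bar Y$ have as rows the unclipped and clipped $y_i^T$, divided by $\sqrt m$. For every $0\preceq P\preceq I$ with trace at most $k$,
$$|\operatorname{tr}P(\bar Y^T\bar Y-\Sigma)|\le\Lambda:=2\|Y\|_F\|Y-\bar Y\|_F+\sqrt k\,\|Y^TY-\Sigma\|_F .$$
Gaussian moments give
$$\mathbb E\|Y\|_F^2=2n_0,\qquad\mathbb E\|Y-\bar Y\|_F^2\le\frac{12n_0}{R^2},\qquad\mathbb E\|Y^TY-\Sigma\|_F^2\le\frac{12n_0^2}m.$$
Hence $\mathbb E\Lambda=O(n_0/R+n_0\sqrt{k/m})$.

Let $P$ be the principal submatrix of the output on the $n_0$ coordinates in use. When the protocol succeeds, $\operatorname{tr}(PK)\ge\kappa_0-2\Lambda-\alpha_0R^2n_0$. In every case, $\operatorname{tr}(PK)\ge-k\ge-\kappa_0$. Choosing $R$ and $c_3$ large, and then $\alpha_0$ small, we get
$$\mathbb E\operatorname{tr}(PK)\ge\kappa_0/3-n_0/24\ge n_0/24.$$

Define $\bar\Psi_q=\sum_{q'\ne q}P_{qq'}\Theta_{q'}$, so that $\operatorname{tr}(PK)=\sum_q\langle\bar\Psi_q,\Theta_q\rangle$. Removing the diagonal blocks of $P$ leaves a matrix of norm at most $1$. Thus $\|\bar\Psi\|\le\|\Theta\|$ and $\|\bar\Psi\|_F^2\le n_0$.

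Obtain $\Psi_q$ by capping the singular values of $\bar\Psi_q$ at $12$. This multiplies each block on the left by a contraction, so both norm bounds persist. Since $(s-12)_+\le s^2/48$,
$$\sum_q\mathbb E\langle\Psi_q,\Theta_q\rangle\ge n_0/48.\tag{15}$$

**Part 2: integration by parts.** The bounded matrix $\Psi_q$ depends on $\Theta_q$ only through the output. Let $E$ range over the matrices $e_je_l^T-e_le_j^T$ with $j<l\le r$. The law of $\Theta_q$ is invariant under $\Theta_q\mapsto\Theta_qe^{sE}$. Given the $z_i$, the derivative of the log-likelihood of the $y_i$ along this motion is $\sum_ig_{iq}^T\Theta_qEz_i$. Differentiating $\mathbb E\langle\Psi_q,\Theta_qE\rangle$ along the motion therefore gives
$$0=\mathbb E\langle\Psi_q,\Theta_qE^2\rangle+\sum_i\mathbb E\big[\langle\Psi_q,\Theta_qE\rangle\,g_{iq}^T\Theta_qEz_i\big].$$
Sum over $E$ and $q$, using $\sum_EE^2=-kI$ and $\sum_E\langle M,E\rangle E=M-M^T$. With $\Phi_q=\Psi_q-\Theta_q\Psi_q^T\Theta_q$, inequality (15) yields
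$$\sum_{i=1}^m\mathbb E\,g_i^T\Phi z_i\ge kn_0/48.\tag{16}$$
Here $\|\Phi\|\le13\|\Theta\|$ and $\|\Phi\|_F\le2\sqrt{n_0}$. Moreover, each $\Phi_q\Theta_q^T$ is antisymmetric.

**Part 3: the vertical term.** Condition on $\Theta$, and let $v=z_i-\Theta^Tg_i$. This Gaussian vector is uncorrelated with $y_i$, so $\mathbb E[vg_i^T\mid y_i]=\mathbb E[vg_i^T]=-\Theta^T$. The output depends on $(z_i,g_i)$ only through $y_i$. Hence $\mathbb E\,g_i^T\Phi v=-\mathbb E\operatorname{tr}(\Phi\Theta^T)=0$ by antisymmetry. Using antisymmetry again,
$$\mathbb E\,g_i^T\Phi z_i=\mathbb E\,g_i^T\Phi\Theta^Tg_i=\sum_{q\ne q'}\mathbb E\,g_{iq}^T\Phi_q\Theta_{q'}^Tg_{iq'} .$$
Condition further on $z_i$ and the other rows, and apply Lemma 6 to $\Phi/(13\|\Theta\|)$. By (14) and (16),
$$kn_0=O\big(m\,\epsilon^2\log^2(n/\epsilon)\sqrt{n_0/k}\big).$$
This is the second term of the theorem.

**Part 4: the centralized term.** Parts 1 and 2 use only the accuracy of the output. We may therefore repeat them with $n$ blocks of size $b=1$, so that $n_0=n$. Given $\Theta$, compare $X=g_i^T\Phi z_i$ with $X'=g'^T\Phi z'$, where $(g',z')$ is a fresh copy of $(g_i,z_i)$. Privacy of the output alone makes their laws $(\epsilon,\delta)$-close. Also $\mathbb EX'=0$, $\|X'\|_{L^2}\le2\sqrt n$ and $\|X\|_{L^2}\le2n^{3/2}$. Lemma 7(i) gives $\mathbb EX=O(\epsilon\sqrt n)$, and (16) gives $m=\Omega(k\sqrt n/\epsilon)$. $\square$
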